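# Beyond Monotone Priorities: The Limits of Contract-Specific Sequencing Under Four Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Durvasula justified the Monotone Priority System by five axioms on the sequencing rights of smart contracts, and described two of them as negotiable. We determine what can be gained by giving these up, assuming that references are acyclic and new calls can be written freely. For each choice of which to keep, we describe the largest rights system satisfying the remaining axioms. If both are kept, one can check in polynomial time whether this system admits a given finite set of declarations. If either is dropped, the check is coNP-complete, even when at most two contracts declare constraints. Labels fixed at deployment then need $n-1$ bits in the worst case to sequence $n$ calls, compared with $\lceil\log_2 n\rceil$ under all five axioms. This second obstacle can be avoided by revising priorities. Given $n$ and a bound $h$ on the length of chains of constraints, a deterministic scheme maintains monotone integer priorities between $0$ and $(1+\varepsilon)h$ with $O(\varepsilon^{-2}n\log^7 n)$ changes in total. We do not bound its running time.

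## 1 Introduction

### 1.1 Negotiable Axioms

Many blockchain applications care about the order of their transactions. An order book wants cancellations to run before fills, and a market that reads an oracle wants price updates to run before trades. In the Monotone Priority System of Durvasula [Dur26], each function call has an integer priority that is at most the priority of every call it references. Blocks are sorted by priority.

The system is supported by five axioms. *Existence* says that the contracts' constraints can always be satisfied together. *Priority* lets each contract order its own calls, whatever the others have chosen. *Extension* prevents a user from evading a constraint by wrapping a call in a new one. *Reducibility* lets a contract delay a transaction only through one of that contract's own calls. *Independence of Irrelevant Calls* (IIC) makes the right to order two calls depend only on their traces.

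Durvasula regards the first three as crucial and the last two as negotiable, and asks whether worthwhile systems appear when an axiom is dropped. His examples on three or four calls show that other systems exist, but not how much they can offer. Canidio [Can26] takes a different route, allowing applications to conflict and asking which of their preferences can still be protected. We keep the three crucial axioms and find the exact limit of what they allow.

### 1.2 The Largest Systems: Expressive, but Hard to Check

Two conditions determine this limit. First, the constraints must stay free of cycles however the contracts later exercise Priority. We call this *robustness*. It adapts the notion of a coherent assignment of rights from social choice theory [Gib74, Suz78]. The second condition is the exact content of IIC.

> **Safe Constraints**
>
> A constraint of contract $x$ placing $t$ before $t'$ is *safe* if every call in the trace of $t$, including $t$ itself, meets one of these conditions:
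>
> 1. it belongs to $x$;
> 2. it lies in the trace of $t'$;
> 3. the references within the two traces force its contract to be deployed before the contract of $t'$.

We show that robustness and safety, together with the conditions that the axioms state outright, are necessary and sufficient.

#### 1.2.1 Expressivity

Without Reducibility, an oracle update that makes no external calls can be placed ahead of a call that never touches the oracle. Without IIC, an order book can place a cancellation routed through a wallet contract ahead of its fills, for example when that is the wallet's only call. With IIC this second right is impossible, whether or not Reducibility is kept.

#### 1.2.2 Complexity

Granting everything that four axioms allow has two costs. It becomes coNP-complete to decide whether the contracts' declarations are allowed. It also becomes impossible to sequence transactions from short labels fixed at deployment, even if the builder may interpret the labels arbitrarily. Neither problem arises under all five axioms. These are worst-case bounds for the largest systems, and smaller four-axiom systems can be tractable.

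### 1.3 Revising Priorities

Durvasula notes that other systems may need to recompute priorities at each deployment. We show that polylogarithmically many changes per call suffice on average, using nearly the optimal number of levels. The scheme is deterministic, so the guarantee holds against developers who see all priorities before choosing their constraints.

This task is a form of online topological ordering. For $n$ vertices and $m$ arcs, Haeupler et al. [HKM+12] give a tight bound of $\Theta(n\sqrt m)$ moves for algorithms that move only vertices between the ends of a new arc. Ramalingam and Reps [RR94] show that every algorithm needs $\Omega(n\log n)$ moves. Our bound does not depend on $m$, and it holds for explicit integers in a range close to the height of the order.

Section 2 gives the model. Section 3 constructs the largest systems (Theorems 1 and 2), and Section 4 classifies their complexity (Theorem 3). Section 5 treats fixed labels (Theorem 4) and revisable priorities (Theorem 5). Section 6 concludes.

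## 2 Model

### 2.1 Calls, Contracts, and References

We follow [Dur26]. The set $\mathbb C$ of calls and the set $\mathbb X$ of contracts are countably infinite. Each call $c$ directly references a set $r(c)$ of calls, and is a *leaf* if $r(c)=\emptyset$. Its trace $T(c)$ consists of $c$ and all calls reachable from it by references. A set of calls is *closed* if it contains the trace of each of its members. Throughout, we use a stronger form of Durvasula's richness assumption.

**Assumption 1.** Traces are finite and references form no cycle. Every finite set of calls, including the empty set, equals $r(c)$ for infinitely many $c$.

A map $p:\mathbb C\to\mathbb X$ assigns calls to contracts, and we write $\mathbb C_x=p^{-1}(x)$. The map is *deployable* if the contracts have a total order in which no call references a later contract, and every contract except possibly a last one has finitely many calls.

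The *dependency graph* of a closed set $K$ has an arc $p(c')\to p(c)$ whenever $c\in K$, $c'\in r(c)$ and $p(c')\ne p(c)$. One contract is *upstream* of another in $K$ if a nonempty path leads from the first to the second. Such paths go strictly forward in every deployment order.

**Lemma 1.** Let $K$ be finite and closed, and let $q:K\to\mathbb X$ have an acyclic dependency graph. Then $q$ extends to a deployable map in which each call outside $K$ is alone in its contract.

*Proof.* Deploy the contracts of $q(K)$ first, in topological order. List the remaining calls so that each follows its references, which is possible because traces are finite. Match them, in that order, with the remaining contracts. ∎

### 2.2 Rights Systems and Axioms

A *profile* $(\succ_x)_{x\in\mathbb X}$ gives each contract a strict partial order on $\mathbb C$. We view a constraint $t\succ_x t'$ as an arc from its *source* $t$ to its *target* $t'$, *owned* by $x$. A *rights system* $\mathcal R$ assigns a nonempty set $\mathcal R(p)$ of profiles to each deployable $p$.

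An order is *extension-closed* if $t\succ c$ and $c\in T(e)$ imply $t\succ e$. By irreflexivity, such an order never has $t\succ c$ with $c\in T(t)$. The order $\succ_x$ is *reducible* if $t\succ_x t'$ implies $t\succ_x c$ for some $c\in T(t')\cap\mathbb C_x$.

A strict partial order on $\mathbb C_x$ is *admissible* if it is extension-closed within $\mathbb C_x$. Durvasula asks only that no call be ranked above one that it calls. The stronger condition is needed for Priority and Extension to be compatible, since every restriction of an extension-closed order satisfies it.

Each axiom is required for every deployable $p$ and every profile in $\mathcal R(p)$.

**Axiom 1 (Existence).** The union of the orders is acyclic. Equivalently, every finite list of transactions has an ordering that violates no constraint.

**Axiom 2 (Priority).** For every contract $x$ and admissible order on $\mathbb C_x$, one can change $\succ_x$ alone, staying in $\mathcal R(p)$, so that it restricts to that order.

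**Axiom 3 (Extension).** Every $\succ_x$ is extension-closed.

**Axiom 4 (Reducibility).** Every $\succ_x$ is reducible.

**Axiom 5 (IIC).** If $t\succ_x t'$ and a deployable $p'$ agrees with $p$ on $T(t)\cup T(t')$, then some profile in $\mathcal R(p')$ also has $t\succ_x t'$.

## 3 A Largest Rights System

An admissible order $\succ^*$ on $\mathbb C_x$ generates the *basic order*
$$\{(t,e): t\succ^* c\text{ for some }c\in T(e)\}.$$
This is the smallest extension-closed strict partial order that restricts to $\succ^*$. The system $\mathcal R^*$ of [Dur26], which monotone priorities implement, consists of all profiles of basic orders.

If $c\notin T(t)$, then
$$\langle t,c\rangle:=\{(t,e):c\in T(e)\}$$
is an extension-closed strict partial order. It is a basic order of $x$ when $t,c\in\mathbb C_x$.

A *reset* of a profile replaces the orders of finitely many contracts, possibly none, by basic orders. A profile is *robust* if all its resets are acyclic. A constraint $t\succ_x t'$ is *safe* if every $d\in T(t)\setminus\mathbb C_x$ satisfies
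$$d\in T(t')\qquad\text{or}\qquad p(d)\text{ is upstream of }p(t')\text{ in }T(t)\cup T(t').$$
A profile is safe if all its constraints are. Safety is inherited by wrappers: if $t\succ_x c$ is safe and $c\in T(e)$, then $t\succ_x e$ is safe.

Let $N=\{\text{Reducibility},\text{IIC}\}$ and $A\subseteq N$. We define $\mathcal R^A(p)$ to be the set of profiles that are

1. extension-closed and robust,
2. reducible, if Reducibility is in $A$, and
3. safe, if IIC is in $A$.

### 3.1 Satisfaction

**Theorem 1.** $\mathcal R^A$ is a rights system satisfying Existence, Priority, Extension, and the axioms in $A$.

*Proof.* We begin with the basic orders.

**Lemma 2.** Basic orders are reducible and safe, and every profile of basic orders is acyclic.

*Proof.* Reducibility is immediate. If $t\succ_x t'$ is basic, then $p(t)=x$, and $x$ equals or is upstream of $p(t')$. Every other contract meeting $T(t)$ is upstream of $x$, which gives safety. Basic arcs never go backward in a deployment order, so a cycle would stay in one contract. That contract would own all its arcs, which is impossible. ∎

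The empty profile therefore lies in $\mathcal R^A(p)$. Existence, Extension and, when required, Reducibility hold by definition. A reset of a reset is a reset, so Lemma 2 shows that $\mathcal R^A(p)$ is closed under resets. This gives Priority. For IIC we need one more lemma.

**Lemma 3.** Suppose that $c\notin T(t)$ and that $t\succ_x c$ is safe. The profile with $\succ_x\,=\langle t,c\rangle$ and all other orders empty is robust.

*Proof.* By Lemma 2, a simple cycle in a reset must use an arc $t\succ_x e$ of $\langle t,c\rangle$. It returns along a path $e=e_0,\dots,e_k=t$ of basic arcs owned by other contracts. Let $w=p(e_{k-1})\ne x$. The last arc gives a call $d\in T(t)\cap\mathbb C_w$ with $e_{k-1}\succ_w d$.

The path never goes backward in a deployment order, so $w$ is not upstream of $p(e)$. Safety then gives $d\in T(e)$. Hence $w$ is deployed no later than $p(e)$, and all of $e_0,\dots,e_{k-1}$ belong to $w$. Transitivity gives $e\succ_w d$, contradicting $d\in T(e)$. ∎

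Now suppose that IIC is in $A$ and that $t\succ_x t'$ in some profile of $\mathcal R^A(p)$. If Reducibility is in $A$, choose $c\in T(t')\cap\mathbb C_x$ with $t\succ_x c$. Otherwise let $c=t'$. The constraint $t\succ_x c$ stays safe under any deployable $p'$ agreeing with $p$ on $T(t)\cup T(t')$. The profile of Lemma 3 is then in $\mathcal R^A(p')$ and contains $t\succ_x t'$. ∎

### 3.2 Maximality

**Theorem 2.** If $\mathcal R$ satisfies Existence, Priority, Extension, and the axioms in $A$, then $\mathcal R(p)\subseteq\mathcal R^A(p)$ for every deployable $p$.

*Proof.* Fix a profile in $\mathcal R(p)$ and a reset of it. Apply Priority to the resetting contracts one at a time. By Extension, the resulting profile contains every arc of the reset. By Existence, it is acyclic. Thus the original profile is robust.

It remains to prove safety when IIC is in $A$. Suppose that $t\succ_x t'$ is unsafe, as witnessed by $d\in T(t)$. Write $w=p(d)\ne x$ and $K=T(t)\cup T(t')$. Choose $c\notin K$ with $r(c)=\{t'\}$, and assign it to $w$. This adds at most the arc $p(t')\to w$ to the dependency graph of $K$. The graph stays acyclic, since $w$ is not upstream of $p(t')$. By Lemma 1, the assignment extends to a deployable $p'$.

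By IIC, some profile in $\mathcal R(p')$ has $t\succ_x t'$, and hence $t\succ_x c$. Since $d\notin T(c)$, the order $\langle c,d\rangle$ is basic for $w$. Priority lets $w$ impose $c\succ_w d$ without changing $\succ_x$. Extension then gives $c\succ_w t$, contradicting Existence. ∎

**Corollary 1.** Let $a$ and $b$ belong to one contract, with $a\notin T(b)$, and let $t$ be a call of another contract with $a\in T(t)$. Under Existence, Priority, Extension and IIC, no contract can impose $t\succ b$.

*Proof.* If the owner is $p(t)$, safety fails at $d=a$. For any other owner, it fails at $d=t$. ∎

## 4 Intractability

A protocol must decide whether the constraints declared so far are allowed. A *snapshot* consists of a finite closed set $K$ with its references, a map $q:K\to\mathbb X$ with acyclic dependency graph, and a strict partial order on $K$ for each contract in $q(K)$. A system $\mathcal R$ *admits* the snapshot if it is the restriction of some deployable $p$ and some profile in $\mathcal R(p)$. By Theorems 1 and 2, $\mathcal R^A$ admits a snapshot exactly when some system satisfying the same axioms does.

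**Theorem 3.** Whether $\mathcal R^N$ admits a snapshot can be decided in polynomial time. For every $A\subsetneq N$, the problem for $\mathcal R^A$ is coNP-complete. Hardness holds with only one nonempty order if IIC is not in $A$, and with only two if $A=\{\text{IIC}\}$.

*Proof.* The definitions of Section 3 also make sense with $K$ and $q(K)$ in place of $\mathbb C$ and $\mathbb X$.

**Lemma 4.** $\mathcal R^A$ admits a snapshot if and only if the snapshot itself satisfies conditions 1–3 in the definition of $\mathcal R^A$.

*Proof.* Extension-closure, reducibility and safety survive restriction to a closed set. A basic order on $K$ extends to one on $\mathbb C$ by its defining formula, so robustness survives as well.

Conversely, extend $q$ by Lemma 1 and give the new contracts empty orders. For $x\in q(K)$, put $t\succ_x e$ whenever the snapshot has $t\succ_x c$ for some $c\in T(e)\cap K$. These are extension-closed strict partial orders with the required restrictions. They inherit reducibility and safety. A contract with one call has only the empty basic order, so every arc of every reset has its source in $K$. Any cycle would therefore be a cycle in a reset of the snapshot. ∎

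All the conditions except robustness can be checked in polynomial time. Failure of robustness is certified by a reset and a cycle, so the problem is in coNP.

**Lemma 5.** In a reducible and safe profile or snapshot, each constraint $t\succ_x t'$ has either $p(t)=p(t')=x$, or $p(t)$ upstream of $p(t')$.

*Proof.* Choose $c\in T(t')\cap\mathbb C_x$ with $t\succ_x c$. Then $x$ equals or is upstream of $p(t')$. If $p(t)\ne x$, safety of $t\succ_x c$ at $d=t$ shows that $p(t)$ is upstream of $x$. ∎

Such a snapshot is acyclic, and so are its resets, which remain reducible and safe. Robustness is thus automatic when $A=N$, which proves the first claim.

For hardness we use a cyclic form of the forbidden pairs problem of Gabow, Maheshwari and Osterweil [GMO76]. Let $D$ be a digraph whose vertices are partitioned into pairs $\{\alpha,\bar\alpha\}$. A directed cycle is *pair-free* if it contains at most one vertex of each pair.

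**Lemma 6.** Deciding whether $D$ has a pair-free cycle is NP-hard.

*Proof.* Take a CNF formula and add the clause $v\vee\neg v$ for each variable $v$. For each literal occurrence $o$, make a directed path with one vertex $(o,o')$ for each occurrence $o'$ of the opposite literal. Pair $(o,o')$ with $(o',o)$. Arrange the clauses cyclically, and join the end of every path of each clause to the start of every path of the next.

A cycle traverses a whole path from every clause. It is pair-free exactly when no two of its literals are opposite. Hence a pair-free cycle exists exactly when the formula is satisfiable. ∎

For each pair of $D$, create a *switch* contract with calls $a_\alpha,a_{\bar\alpha},b_\alpha,b_{\bar\alpha}$. Every $b_\alpha$ is a leaf, and every $a_\alpha$ references $b_{\bar\alpha}$. Switches declare empty orders. Assumption 1 supplies these calls and those added below.

In a reset, call $\alpha$ *open* if its switch imposes $a_\alpha\succ b_\alpha$. A switch can open either vertex by choosing $\langle a_\alpha,b_\alpha\rangle$. It cannot open both, because opening $\alpha$ forces $a_\alpha\succ a_{\bar\alpha}$. It can never impose $a_\alpha\succ b_{\bar\alpha}$.

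We connect the switches in two ways. Both proofs use the fact that, by transitivity, consecutive arcs of a shortest cycle have different owners.

**Lemma 7.** One can construct in polynomial time an extension-closed, reducible snapshot with one nonempty order that is robust if and only if $D$ has no pair-free cycle.

*Proof.* Add a contract $x$ with a leaf $c_\alpha$ for every vertex $\alpha$, and let $a_\alpha$ also reference $c_\alpha$. For each arc $(\alpha,\beta)$ of $D$, declare
$$b_\alpha\succ_x c_\beta,\qquad b_\alpha\succ_x a_\beta .$$
No target is a source, so this is a strict partial order. It is extension-closed and reducible. All dependencies run from $x$ to the switches.

If $x$ resets, Lemma 2 rules out cycles. Otherwise, no arc leaves any $c_\beta$, and the arcs owned by a switch stay inside it. A shortest cycle must alternate between arcs $b_\alpha\to a_\beta$ and single arcs from $a_\beta$ to a leaf of its switch. That leaf must be $b_\beta$, with $\beta$ open. We obtain a closed walk in $D$ through open vertices, and hence a pair-free cycle.

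Conversely, opening the vertices of a pair-free cycle gives a cyclic reset. ∎

These links are unsafe. Under IIC, we replace each one by three safe constraints whose owners alternate.

**Lemma 8.** One can construct in polynomial time an extension-closed, safe snapshot with two nonempty orders that is robust if and only if $D$ has no pair-free cycle.

*Proof.* Start again from the switches, and add contracts $x$ and $y$. Give $x$ a leaf $d$. For every vertex $\alpha$, add the following calls.

| Call | Contract | Reference |
|---|---|---|
| $e_\alpha$ | $x$ | $b_\alpha$ |
| $f_\alpha$ | $y$ | $d$ |
| $g_\alpha$ | $x$ | $d$ |

Dependencies run from the switches to $x$ and from $x$ to $y$. For every vertex $\alpha$ and every arc $(\alpha,\beta)$, declare
$$e_\alpha\succ_x f_\alpha,\qquad f_\alpha\succ_y g_\alpha,\qquad g_\alpha\succ_x a_\beta .$$
Within each order no target is a source, and no call references a target. Both orders are therefore extension-closed strict partial orders.

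The first constraint is safe because its two traces exhibit a dependency path from the switch through $x$ to $y$. The second is safe because $d\in T(g_\alpha)$. The third is safe because $T(g_\alpha)\subseteq\mathbb C_x$. Now consider a reset.

*Case 1: $x$ resets.* If $y$ also resets, Lemma 2 applies. Otherwise, any arc into $f_\alpha$ is a basic arc $t\succ_x f_\alpha$. It implies $t\succ_x d$ and hence $t\succ_x g_\alpha$. A cycle could therefore bypass every $f_\alpha$ and use only basic arcs, which is impossible.

*Case 2: $y$ resets and $x$ does not.* No arc leaves $y$, no arc leaves $d$, and no arc enters any $g_\alpha$. The only arc from $e_\alpha$ enters $y$. A cycle would lie inside $y$ or inside one switch, and would have a single owner. This is impossible.

*Case 3: neither resets.* A cycle must leave a switch through some $e_\alpha$. It then follows $f_\alpha,g_\alpha,a_\beta$ for an arc $(\alpha,\beta)$ of $D$. In a shortest cycle, the next arc leaves the switch of $\beta$ at once. It cannot enter $e_{\bar\beta}$, as this would require $a_\beta\succ b_{\bar\beta}$. So it enters $e_\beta$, and $\beta$ is open. As before, $D$ has a pair-free cycle.

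Conversely, opening the vertices of a pair-free cycle gives a cyclic reset. ∎

Lemmas 4 and 6–8 prove hardness for all three proper subsets of $N$. ∎

**Remark.** We have not used the uniqueness theorem of [Dur26], and $\mathcal R^N$ is in fact larger than $\mathcal R^*$. If $y$ has leaves $a,b$ and a call $c$ of $x$ references $b$, then $a\succ_x c$ is safe and reducible but not basic. The proof of Theorem 2 borrows the wrapper argument from that uniqueness proof. It adds a check, absent there, that the new assignment is deployable.

## 5 Global Ordering

A system is *$\Lambda$-orderable*, for a total order $\Lambda$, if each of its profiles has a map $\lambda:\mathbb C\to\Lambda$ that strictly decreases along every constraint. Durvasula shows that Existence is equivalent to $\mathbb Q$-orderability. We show that four axioms guarantee nothing more, and give a finite version of this obstruction.

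A *history* is a finite sequence of snapshots. Each adds one contract with its calls, and restricts to the previous snapshot on the earlier calls and contracts. In particular, constraints involving a call become visible only once it is deployed.

A *static labeling* for $\mathcal R$ gives each call a permanent bit string at deployment, as a function of the history so far. It comes with a deterministic builder that sees only the labels of a list of transactions. Whenever $\mathcal R$ admits the current snapshot, the builder must return an ordering that violates no constraint.

**Theorem 4.** For histories with at most $n$ calls, $\mathcal R^N$ has a static labeling with $\lceil\log_2 n\rceil$ bits. If $A\subsetneq N$, every static labeling for $\mathcal R^A$ needs at least $n-1$ bits on some such history, and $\mathcal R^A$ is $\Lambda$-orderable only if $\mathbb Q$ embeds in $\Lambda$.

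*Proof.* For $\mathcal R^N$, number the calls consecutively, one contract at a time, respecting each contract's order on its own calls. By Lemma 5, sorting by these numbers respects every constraint.

For the lower bounds we put each call in its own contract. Resets then only delete arcs, so acyclicity implies robustness. A constraint between two leaves is safe if the contract of its source owns it, and reducible if the contract of its target owns it. Since $A\ne N$, one of these conventions meets the requirements of $A$. We use it for all constraints.

Deploy $n-1$ leaves with no constraints. For any subset $S$ of them, we may deploy one more leaf $c$, with $u\succ c$ for $u\in S$ and $c\succ u$ for $u\notin S$. Lemma 4 shows that this snapshot is admitted. The builder's answers on the lists $(u,c)$ determine $S$. The earlier labels do not depend on $S$, so $c$ needs $2^{n-1}$ different labels.

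Finally, assign all calls to separate contracts by Lemma 1, and identify the leaves with $\mathbb Q$. For each pair of leaves $u>v$, give the constraints $\langle u,v\rangle$ to the owner of $u\succ v$. Each contract receives an extension-closed strict partial order, which is safe or reducible according to our convention. Only leaves are sources, so the profile is acyclic and lies in $\mathcal R^A(p)$. Any $\lambda$ for it embeds $\mathbb Q$ in $\Lambda$. ∎

### 5.1 Revisable Monotone Priorities

An integer function $\lambda$ is a *monotone priority* for a snapshot if it strictly decreases along every constraint and $\lambda(c)\le\lambda(c')$ whenever $c'\in T(c)$. The *height* of an acyclic snapshot is the largest number of calls on a directed path of constraints. At least that many priority levels are needed, even with hindsight.

**Theorem 5.** Let $n\ge2$, $1\le h\le n$ and $0<\varepsilon\le1$ be given in advance. There is a deterministic online scheme with the following guarantee. On every history whose last snapshot is acyclic and extension-closed, with at most $n$ calls and height at most $h$, it maintains a monotone priority with values in $[0,(1+\varepsilon)h]$ and makes $O(\varepsilon^{-2}n\log^7n)$ changes of individual priorities.

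The scheme tracks an ideal position for each call and an error tolerance for each pair, chosen to maximize a concave potential. Few calls need repair unless the potential drops substantially.

Several ingredients are borrowed. Matrix entropy was used to predict pairwise comparisons in [HKS12], and exponential weighting by distance appears in graph decompositions [MPX13]. We repair priorities by McShane's extension formula [McS34]. The repair schedule combines the graded thresholds of list labeling [IKR81] with the binary counter of [BS80].

*Proof.* Assign calls, as they arrive, to the slots $V=\{1,\dots,n\}$. Put $H=nh$ and $L=3\ln n>2$. A pair $(u,v)$ of distinct deployed calls is *strict* if some contract imposes $u\succ v$, and *weak* if $u\in T(v)$. For a metric $\rho$ on $V$ and $w\in V$, define the matrix
$$G^w_{uv}=\tfrac12\big(\rho(u,w)+\rho(v,w)-\rho(u,v)\big)+\mathbf 1[u=v].$$
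Let $\mathcal K_i$ consist of all $(z,\rho)$, with $z\in[0,H]^V$ and $\rho$ a metric, such that:

1. $\max(1,|z_u-z_v|)\le\rho(u,v)\le H$ for all $u\ne v$;
2. every $G^w-I$ is positive semidefinite;
3. $z_u-z_v=\rho(u,v)$ for every strict or weak pair present at time $i$, and this value is at least $n$ for strict pairs.

No pairs are present at time $0$. The sets $\mathcal K_0\supseteq\mathcal K_1\supseteq\cdots$ are compact and convex.

They are also nonempty. In the last snapshot, let $\lambda^*(v)$ be $h$ minus the number of calls on a longest path ending at $v$, and let it be $0$ on unused slots. Extension-closure makes $\lambda^*$ a monotone priority. Since references are acyclic, some bijection $\pi:V\to\{0,\dots,n-1\}$ decreases along all strict and weak pairs. Take $z=n\lambda^*+\pi$ and $\rho(u,v)=|z_u-z_v|$. Condition 2 holds because $G^w-I$ is the Gram matrix of the functions $\mathbf 1_{[0,z_v]}-\mathbf 1_{[0,z_w]}$.

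On $\mathcal K_0$, the eigenvalues of $G^w$ lie in $[1,1+(n-1)H]\subseteq[1,e^L]$. Hence $F^w=G^w-L^{-1}G^w\ln G^w$ satisfies $0\le F^w_{vv}\le G^w_{vv}=\rho(v,w)+1$. For each scale $k=1,2,4,\dots,2^{\lceil\log_2H\rceil}$, set
$$E^k_{vw}=\frac{\rho(v,w)}k+\frac{F^w_{vv}}{kL}-\sqrt{1+\Big(\frac{z_v-z_w}{kL}\Big)^2},\qquad Z^k_v=\sum_{w\in V}e^{-E^k_{vw}}.$$
Our potential is
$$\Phi(z,\rho)=-\sum_{k}\sum_v\ln Z^k_v-\sum_v(z_v/H)^2 .$$
The bounds above give
$$-1-\frac{\rho(v,w)}{kL}\ \le\ E^k_{vw}-\frac{\rho(v,w)}k\ \le\ \frac{\rho(v,w)}{kL}.\tag{1}$$
Thus $E^k_{vv}\le0$ and $E^k_{vw}\ge\rho(v,w)/(2k)-1$. It follows that $1\le Z^k_v\le en$, so $\Phi$ varies by $O(nL^2)$ on $\mathcal K_0$.

We next bound the curvature of $\Phi$. Primes denote derivatives along a line segment.

**Lemma 9.** Let a positive definite matrix $G$ move with constant symmetric derivative $\Delta$, and let $Q=(G\ln G)''$. Then $Q$ is positive semidefinite, and every vector $b$ satisfies
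$$(b^\top\Delta b)^2\le(b^\top Gb)(b^\top Qb).$$

*Proof.* Write $W=(G+sI)^{-1}$. The identity $a\ln a=\int_0^\infty\big(\frac a{1+s}-1+\frac s{a+s}\big)\,ds$ gives
$$Q=2\int_0^\infty s\,W\Delta W\Delta W\,ds,$$
which is positive semidefinite. As $s$ goes from $0$ to $\infty$, the matrix $sW$ goes from $0$ to $I$ with derivative $GW^2$. Integrating the derivative of $b^\top(sW)\Delta(sW)b$ gives
$$b^\top\Delta b=2\int_0^\infty s\,\big\langle W^{3/2}Gb,\ W^{1/2}\Delta Wb\big\rangle\,ds .$$
Now apply Cauchy–Schwarz and $2\int_0^\infty sG^2W^3\,ds=G$. ∎

**Lemma 10.** Let $\gamma=e^{-7}/1024$. Along any segment in $\mathcal K_0$, every set $M$ of disjoint pairs of slots satisfies
$$-\Phi''\ \ge\ \frac\gamma{L^2}\sum_{\{u,v\}\in M}\frac{\rho'(u,v)^2+(z'_u-z'_v)^2}{\rho(u,v)^2}+\frac2{H^2}\sum_v(z'_v)^2 .$$

*Proof.* Fix a scale $k$ and omit it from the notation. Let $P_v(w)=e^{-E_{vw}}/Z_v$ and $Q^w=(G^w\ln G^w)''$. Differentiation gives
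$$(\ln Z_v)''=\operatorname{Var}_{w\sim P_v}(E'_{vw})+\sum_wP_v(w)(-E''_{vw}),$$
$$-E''_{vw}=\frac{Q^w_{vv}}{kL^2}+\frac{(z'_v-z'_w)^2}{k^2L^2}\Big(1+\Big(\frac{z_v-z_w}{kL}\Big)^2\Big)^{-3/2}.$$
All these terms are nonnegative. It is therefore enough to obtain the contribution of each pair $\{u,v\}$ from $(\ln Z_u+\ln Z_v)''$ at one scale.

At the point under consideration, choose $k$ with $\rho(u,v)\le k<2\rho(u,v)$, and name the pair so that $Z_u\le Z_v$. Let $B=\{w:\rho(v,w)\le2kL\}$. By (1), the $P_v$-mass outside $B$ is at most $ne^{1-L}<3/4$. For $w\in B$ we have $\rho(u,w)\le3kL$. Then (1) gives $E_{uw}\le E_{vw}+7$, so $P_u(w)\ge e^{-7}P_v(w)$.

Apply Lemma 9 with $b$ the difference of the unit vectors at $u$ and $v$. Here $b^\top G^wb=\rho(u,v)+2\le3k$ and $b^\top\Delta b=\rho'(u,v)$. Hence
$$Q^w_{uu}+Q^w_{vv}\ge\tfrac12b^\top Q^wb\ge\frac{\rho'(u,v)^2}{6k}.$$
For $w\in B$, the factors with exponent $-3/2$ in $E''_{uw}$ and $E''_{vw}$ are at least $10^{-3/2}>1/32$. Also, $(z'_u-z'_w)^2+(z'_v-z'_w)^2\ge(z'_u-z'_v)^2/2$. Therefore
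$$-E''_{uw}-E''_{vw}\ge\frac{\rho'(u,v)^2+(z'_u-z'_v)^2}{64k^2L^2}.$$
Sum over $w\in B$ with weights $e^{-7}P_v(w)$, and use $P_v(B)\ge1/4$ and $k<2\rho(u,v)$. ∎

Let $(z^i,\rho_i)$ be a maximizer of $\Phi$ on $\mathcal K_i$, with value $\Phi_i$. All choices here and below follow fixed rules. Put
$$J=\lceil\log_2n\rceil,\qquad\delta=\frac{\varepsilon}{4(J+1)},\qquad\theta_i=\frac{32L^2}{\gamma\delta^2}(\Phi_0-\Phi_i).$$
The sequence $\theta_i$ is nondecreasing and is bounded by $O(\varepsilon^{-2}n\log^6n)$.

Call a real vector $\ell$ on $V$ *$\kappa$-good at time $i$* if its error $\eta=\ell-z^i$ satisfies
$$|\eta_v|\le\kappa H,\qquad|\eta_u-\eta_v|\le\kappa\rho_i(u,v)\qquad\text{for all }u,v.$$

**Lemma 11.** Let $i\le j$ and $0\le\kappa\le1$. A vector that is $\kappa$-good at time $i$ can be made $(\kappa+\delta)$-good at time $j$ by changing at most $\theta_j-\theta_i$ coordinates.

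*Proof.* Consider the segment from the maximizer at time $i$ to the one at time $j$, with $z'=z^j-z^i$ and $\rho'=\rho_j-\rho_i$. Call a pair *unstable* if
$$\mu_{uv}:=|\rho'(u,v)|+|z'_u-z'_v|>\delta\rho_j(u,v).$$
Let $M$ be a maximal set of disjoint unstable pairs, and let $S=\{v:|z'_v|>\delta H\}$.

An unstable pair has $\rho(u,v)\le2\mu_{uv}/\delta$ throughout the segment. Its fraction in Lemma 10 is thus at least $\delta^2/8$. The segment lies in $\mathcal K_i$, so $\Phi'\le0$ at its start. Integrating twice gives
$$\Phi_i-\Phi_j\ge\frac{\gamma\delta^2}{16L^2}|M|+\delta^2|S|.$$
The set $U$ consisting of $S$ and the endpoints of $M$ therefore has size at most $\theta_j-\theta_i$.

Let $\ell$ be the given vector and put $\eta=\ell-z^j$. For $u,v\notin U$ we have $|\eta_v|\le(\kappa+\delta)H$ and
$$|\eta_u-\eta_v|\le\kappa\rho_i(u,v)+|z'_u-z'_v|\le(\kappa+\delta)\rho_j(u,v).$$
For $v\in U$, replace $\eta_v$ by $\min_{u\notin U}\big(\eta_u+(\kappa+\delta)\rho_j(u,v)\big)$, truncated to absolute value at most $(\kappa+\delta)H$. If $U=V$, use $\eta=0$. By the triangle inequality, $z^j+\eta$ is the required vector. ∎

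We can now give the scheme. At time $i$, for each $m=0,\dots,J$, let $i_m$ be the earliest time with
$$\lfloor\theta_{i_m}/2^{J-m}\rfloor=\lfloor\theta_i/2^{J-m}\rfloor.$$
Then $i_0\le\dots\le i_J\le i$. Start from $\ell^0=z^{i_0}$. Obtain $\ell^{m+1}$ from $\ell^m$ by applying Lemma 11 between times $i_m$ and $i_{m+1}$, which changes fewer than $2^{J-m}$ coordinates. Inductively, $\ell^m$ is $m\delta$-good at time $i_m$.

Since $\theta_i-\theta_{i_J}<1$, one more application changes nothing. So $\ell^J$ is $\kappa$-good at time $i$, where $\kappa=(J+1)\delta=\varepsilon/4$. The scheme outputs
$$\lambda(v)=\left\lfloor\frac{\ell^J_v+\kappa H}{(1-\kappa)n}\right\rfloor.$$
Every strict or weak pair has $\ell^J_u-\ell^J_v\ge(1-\kappa)\rho_i(u,v)$, and strict pairs have $\rho_i(u,v)\ge n$. Hence $\lambda$ is a monotone priority. Its values lie between $0$ and $(1+2\kappa)h/(1-\kappa)\le(1+\varepsilon)h$.

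Finally, we count changes. The output can change only if some $i_m$ changes. Let $m$ be the least such index in a given step. If $m\ge1$, the old and new vectors $\ell^J$ each differ from the common vector $\ell^{m-1}$ in fewer than $2^{J-m+2}$ coordinates. At most $2^{J-m+3}$ priorities change, and this also holds for $m=0$ because $n\le2^J$. The time $i_m$ changes at most $\max_i\theta_i/2^{J-m}$ times. The total is therefore at most
$$8(J+1)\max_i\theta_i=O(\varepsilon^{-2}n\log^7n).\qquad∎$$

## 6 Discussion

**The negotiable axioms.** Dropping either axiom permits useful new rights, and Theorem 2 identifies all of them. Unless P = NP, however, a protocol that checks declarations in polynomial time must reject some that the remaining axioms allow. The difficulty comes from preserving Priority for contracts that have so far declared nothing. Finding natural tractable systems between $\mathcal R^N$ and the larger $\mathcal R^A$ remains open.

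**Fixed priorities.** The largest four-axiom systems cannot use short permanent labels. By Theorem 5, their blocks can still be built by sorting small integers that rarely change. That guarantee is amortized, and one deployment may change many priorities. Each step of the scheme maximizes a concave function under linear and semidefinite constraints. We have neither analyzed its running time nor optimized the exponent $7$.

## References

[BS80] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

[Can26] A. Canidio. Ordering by unanimity: Giving applications sequencing rights without breaking composability. arXiv:2607.06144, 2026.

[Dur26] N. Durvasula. The Monotone Priority System: Foundations of contract-specific sequencing. arXiv:2601.20783, 2026.

[Gib74] A. Gibbard. A Pareto-consistent libertarian claim. *Journal of Economic Theory*, 1974.

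[GMO76] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 1976.

[HKM+12] B. Haeupler, T. Kavitha, R. Mathew, S. Sen, and R. E. Tarjan. Incremental cycle detection, topological ordering, and strong component maintenance. *ACM Transactions on Algorithms*, 2012.

[HKS12] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[IKR81] A. Itai, A. G. Konheim, and M. Rodeh. A sparse table implementation of priority queues. *ICALP*, 1981.

[McS34] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 1934.

[MPX13] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[RR94] G. Ramalingam and T. Reps. On competitive on-line algorithms for the dynamic priority-ordering problem. *Information Processing Letters*, 1994.

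[Suz78] K. Suzumura. On the consistency of libertarian claims. *Review of Economic Studies*, 1978.
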